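# The optimal exponent in the large deviation inequality for sieve estimators

Claude

*Autonomous unpublished manuscript*

Let a likelihood be maximized over a $k$-dimensional compact convex sieve. Suppose that the log-likelihood ratio is continuous, that the $m$-th moments of its increments are bounded by the $\alpha$-th power of the distance, with $m\ge\alpha>k$, and that it has an exponential moment bounded by $e^{-g}$ at each point. Under these conditions Kallianpur & Selukar bounded the tail of the estimator by terms of exponential order $e^{-b_1g}$, with $b_1<1/(k+1)$. We replace $b_1$ by $1-k/\alpha$, give the prefactor explicitly, and show that this exponent cannot be increased.

We then remove the need for more than $k$ moments. If the moment condition is imposed on higher order differences of a power of the likelihood ratio, the same exponent holds for every $m\ge1$, provided $\alpha>k$, and it is again optimal. Independence is not assumed in either inequality. Applications are given to a drift function and to a Poisson intensity.

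Key words: sieve estimation, large deviations, growing dimension.

AMS subject classification: Primary 62G05; Secondary 60F10, 62M99

## I. Introduction

The method of sieves (Grenander (1981), Geman & Hwang (1982)) estimates an infinite dimensional parameter by maximizing the likelihood over sets of growing dimension. For dependent observations, a general tool for its analysis is the inequality of Ibragimov & Has'minskii (1981, Theorem I.5.1). It was extended to M-estimators by Sieders & Dzhaparidze (1987) and to sieves in a Hilbert space by Kallianpur & Selukar (1989, Theorem 2.1). We refer to the last paper as KS.

The inequality turns a bound $e^{-g}$ at each point of the sieve into a bound for the estimator. The fraction of $g$ retained in KS is
$$b_1=\frac{\alpha-k}{\alpha-k+mk}<\frac1{k+1},$$
where $m\ge\alpha>k$ describe the moments of the increments. Thus almost all of the exponent is lost as the sieve grows, and the number of moments must exceed the dimension. Later theories give better bounds under other hypotheses. Wong & Shen (1995) and Birgé & Massart (1998) use independence, together with bracketing or uniform coverings. Golubev & Spokoiny (2009) and Spokoiny (2012) use exponential moments of the increments.

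Here we show that, under the hypotheses of KS, the best possible fraction is
$$b=1-\frac k\alpha,$$
which is more than $k$ times $b_1$. We also show that smoothness can take the place of moments. With differences of order $r$ of a power of the likelihood ratio, one may have any $m\ge1$ and any $\alpha\in(k,rm]$, and the best fraction is still $b$.

Section II contains the inequalities, their converses and the proofs. Section III treats the drift function and Section IV the Poisson intensity. We close this section with the idea of the argument.

Divide the sieve into about $\delta^{-k}$ cells of diameter $\delta$. The likelihood can be large in a cell only if it is fairly large at a typical point of the cell, or if it oscillates there. These events have probabilities of order $e^{-g}$ and $\delta^\alpha$. The choice $\delta^\alpha=e^{-g}$ gives the total $e^{-bg}$, which is attained by rare, narrow peaks of the likelihood.

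## II. The large deviation inequality

Fix $n$ and $k$. Let $f^n$ be the density of the data with respect to a measure $\nu$, and let $l_n=\ln f^n$. Probabilities refer to the true parameter $\theta$. The sieve $S_k$ is a compact convex subset of a $k$-dimensional space with a norm $\|\cdot\|$, and $\hat\theta$ maximizes $l_n$ over $S_k$. Given $\theta_k\in S_k$ and an invertible normalizing matrix $\Phi$, put
$$U=\Phi^{-1}(S_k-\theta_k),\qquad Z(u)=l_n(\theta_k+\Phi u)-l_n(\theta_k),\qquad \hat u=\Phi^{-1}(\hat\theta-\theta_k).$$
Then $Z(\hat u)\ge0$. We write $\|\cdot\|_m$ for the $L^m(P)$ norm and $C$ for absolute constants, which may differ at each occurrence. Throughout,
$$b=1-k/\alpha,\qquad \gamma=\alpha/m,\qquad \kappa=k/\gamma .$$

The conditions are the following.

**C1)** $Z$ has continuous paths, $m\ge\alpha>k$, and $\|Z(u)-Z(v)\|_m\le L(R)\|u-v\|^\gamma$ for $u,v\in U$ of norm at most $R$.

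**C2)** For some $\eta>0$, $Ee^{\eta Z(u)}\le e^{-g(\|u\|)}$ for all $u\in U$.

In KS, $L(R)^m$ has polynomial growth, and continuity follows from separability and the moment bound.

**Theorem 2.1** *Assume C1. Let $A\subset U$ lie in the ball $\|u\|\le R$, and suppose that $Ee^{\eta Z(u)}\le e^{-G}$ on $A$, where $G\ge0$. Then*
$$P\Big\{\sup_AZ\ge0\Big\}\le2\Big(e+\frac{49\,\eta L(R)R^\gamma}{b\kappa}\Big)^{\kappa}e^{-bG}.\tag{2.1}$$
*In particular, if C2 holds with $g$ nonnegative and nondecreasing on $[h,\infty)$, then for any $h=h_0<h_1<\cdots\to\infty$,*
$$P\{\|\hat u\|\ge h\}\le2\sum_{i\ge0}\Big(e+\frac{49\,\eta L(h_{i+1})h_{i+1}^\gamma}{b\kappa}\Big)^{\kappa}e^{-bg(h_i)}.\tag{2.2}$$

To see the effect of the dimension, take $g$ quadratic. For constants $K\ge1$ and $\tau\ge0$, where $\tau$ allows for the bias of the sieve, suppose that
$$L(R)=\eta^{-1}KR^{2-\gamma}\quad(R\ge\sqrt\kappa),\qquad g(x)=x^2-\tau .\tag{2.3}$$

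**Corollary 2.1** *Under C1, C2 and (2.3), for $h^2\ge\kappa$,*
$$P\{\|\hat u\|\ge h\}\le\Big(\frac{440Kh^2}{b\kappa}\Big)^\kappa e^{-b(h^2-\tau)}.\tag{2.4}$$
*Hence, for $x\ge0$, with probability at least $1-e^{-x}$,*
$$\|\hat u\|^2\le2\tau+\frac2b\Big(\kappa\ln\frac{880K}{b^2}+x\Big).\tag{2.5}$$

The next result is the converse.

**Theorem 2.2** *Let $m\ge\alpha>k$, $\eta>0$, $K\ge4$ and $h^2\ge\kappa$. There is a model on a finite sample space, with $U$ a Euclidean ball centered at the true parameter, which satisfies C1, C2 and (2.3) with $\tau=\ln2$, and in which $\hat u$ is almost surely unique and*
$$P\{\|\hat u\|\ge h\}\ge\min\Big\{\frac12,\ \frac{b\kappa}{6h^2}\Big(\frac{Kh^2}{87\kappa}\Big)^\kappa e^{-bh^2}\Big\}.\tag{2.6}$$
*If $k\ge3$ and $K\ge1000$, there is such a model with $\|\hat u\|^2\ge\frac{\kappa}{4b}\ln\frac Kb$ with probability at least $1/2$.*

Letting $h\to\infty$ shows that $b$ cannot be increased in (2.2) or (2.4). Moreover, for $k\ge3$, $K\ge1000$ and $\tau=\ln2$, the worst median of $\|\hat u\|^2$ is of order $(\kappa/b)\ln(K/b)$, up to absolute constants. For $m=\alpha$ and fixed $K$, this is of order $k$ exactly when $\alpha/k$ stays away from 1.

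We now drop the requirement $m>k$. Write
$$\Delta_w^r\zeta(u)=\sum_{j=0}^r(-1)^{r-j}\binom rj\zeta(u+jw).$$
If $|\zeta|$ is a positive power of the likelihood ratio $e^Z$, then $\hat u\in A$ implies $\sup_A|\zeta|\ge1$. The likelihood is now allowed to vanish.

**Theorem 2.3** *Let $U$ be a compact convex set of dimension at most $k$, contained in a ball of radius $R$. Let $\zeta$ be a complex random field on $U$ with continuous paths, and let $A\subset U$. Let $r\ge1$ be an integer, $m\ge1$, $k<\alpha\le rm$, $p>0$, $\rho>0$ and $G\ge0$. Assume that*

*D1) $E|\Delta_w^r\zeta(u)|^m\le(r\Lambda\|w\|)^\alpha$ whenever $u,\,u+rw\in U$;*

*D2) $E|\zeta(u)|^p\le e^{-G}$ for all $u\in U$ within distance $\rho$ of $A$.*

*Then*
$$P\Big\{\sup_A|\zeta|\ge1\Big\}\le3r\,8^{rp}16^k\Big[1+\frac R\rho+\Big(\frac{2^{11r}}b\Big)^{1/\gamma}\Lambda R\Big]^ke^{-bG}.\tag{2.7}$$

The choice $r=1$, $\zeta=e^{Z/m}$, $p=m/2$ gives the type of conditions used by Ibragimov & Has'minskii. The choice $r=1$, $\zeta=(1+\eta Z/\kappa)_+$, $p=\kappa$ gives back (2.1), apart from constants and the margin $\rho$.

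**Theorem 2.4** *Fix $k$, $r$, $m\ge1$, $0<p\le m$ and $0<\alpha\le rm$. Let $U$ be the Euclidean ball $\|u\|\le3$ in $\mathbb R^k$, $A=\{u\in U:\|u\|\ge2\}$ and $\rho=1$. There is a constant $\Lambda$ with the following property. For every $G\ge0$ there is a model on a finite sample space, with true parameter $0$, in which $\zeta=e^{Z/m}$ satisfies D1 and D2 and*
$$P\{\hat u\in A\}\ge\min\{1/2,\ 2^{-k-m}e^{-bG}\}.$$

Thus the exponent in (2.7) is optimal. For $\alpha\le k$ the probability need not even tend to zero as $G\to\infty$.

With $m=2$, both hypotheses become statements about a square root of the density.

**Corollary 2.2** *Suppose that $\theta=\theta_k\in S_k$ and $f^n(\theta+\Phi u)=|\psi_u|^2$, where $\psi_u$ is continuous in $u$ at each sample point. Let $r$ be an integer with $k/2<r\le k$, and let $K\ge1$. Assume that*
$$\|\Delta_w^r\psi_u\|_{L^2(\nu)}\le(KR\|w\|)^r,\qquad\int|\psi_u\psi_0|\,d\nu\le e^{-\|u\|^2},$$
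*the first bound holding whenever $R\ge\sqrt k$ and $u,\,u+rw\in U$ have norm at most $R$. Then for $h^2\ge k$,*
$$P\{\|\hat u\|\ge h\}\le\Big(\frac{CKh^2}k\Big)^k\exp\Big\{-\Big(1-\frac k{2r}\Big)h^2\Big\}.$$

**Remark 2.1** Consider $n\ge k$ i.i.d. observations with densities $\varphi_t^2$, $t\in S_k$, where $\varphi_t$ is real and pointwise continuous in $t$. Suppose that $t\mapsto\varphi_t\in L^2$ is $r$ times continuously differentiable, with
$$\|\partial_w^j\varphi_t\|_{L^2}\le j!\,(\Gamma\|w\|)^j\quad(1\le j\le r),\qquad\int|\varphi_t\varphi_\theta|\le1-\|t-\theta\|^2.$$
Then the hypotheses of Corollary 2.2 hold with $\Phi=n^{-1/2}$ and $K=\max(1,2e\Gamma)$.

**Comparison of results:** For $m=\alpha=2k$, KS have the exponent $1/(2k+1)$ and a prefactor containing $24^{2k}$. Their bound is therefore informative only when $g$ is of order $k^2$ at least. Here the exponent is $1/2$, and under (2.3) with fixed $K$ it suffices that $h^2$ be of order $k+\tau$.

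When all moments exist and $\gamma$ is fixed, $b_1$ tends to $\gamma/(\gamma+k)$ as $m\to\infty$. This is the constant that Ivanov & Orlovskyi (2018, Theorem 1) obtain from the theorem of Sieders & Dzhaparidze. Our $b$ tends to 1. That limit agrees with Golubev & Spokoiny (2009), who retain any fraction below 1 when the increments have exponential moments. With finitely many moments, Yoshida (2011) obtains polynomial tails, without assuming C2.

The tools have a long history. Lemma 2.1 below is Kolmogorov's chaining in the form given by Pisier (1983), and moment forms of chaining (see Dirksen (2015)) already indicate that $2k$ moments should suffice in dimension $k$. The balance between the two hypotheses is an interpolation of Gagliardo–Nirenberg type. Embedding theorems were applied to sample paths by Ibragimov (1973), and averaging differences over their step is a standard device (Johnen & Scherer (1977)). To our knowledge, the new results are the exact exponent, the exact order of the worst error, and the higher order inequality with its dependence on $k$.

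**Proofs:** We use the volume bound that a $\delta$-separated subset of a ball of radius $R$ has at most $(1+2R/\delta)^k$ points.

**Lemma 2.1** *Assume C1. Let $D\subset U$ lie in the ball $\|u\|\le R$ and within distance $\delta$ of a point $u_0\in D$. Then*
$$\Big\|\sup_D|Z(u)-Z(u_0)|\Big\|_m\le9L(R)\delta^\gamma/b.$$

**Proof** Put $\lambda=3^{-1/\gamma}$ and $N_0=\{u_0\}$. For $j\ge1$ let $N_j$ be a maximal $\delta\lambda^j$-separated subset of $D$, so that $|N_j|\le(3\lambda^{-j})^k$. Join each point of $N_j$ to a point of $N_{j-1}$ within distance $\delta\lambda^{j-1}$.

Since $k<m$ and $\lambda^{-k/m}=3^{1-b}$, the largest increment along these links has $L^m$ norm at most
$$|N_j|^{1/m}L(R)\delta^\gamma3^{1-j}\le9L(R)\delta^\gamma3^{-jb}.$$
Sum over $j\ge1$ and use $3^b-1\ge b$. The union of the $N_j$ is dense in $D$ and $Z$ is continuous, so the lemma follows. ∎

**Proof of Theorem 2.1** Write $L=L(R)$ and define $\delta$ by
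$$\frac{9\eta L\delta^\gamma}{b\kappa}=e^{-G/m}.$$
Cover $A$ by $N\le(1+2R/\delta)^k$ sets $D\subset A$, each within distance $\delta$ of one of its points $u_0$.

If $\sup_DZ\ge0$, then either $Z(u_0)\ge-\kappa/\eta$ or $\sup_D|Z-Z(u_0)|\ge\kappa/\eta$. By Markov's inequality the first event has probability at most $e^{\kappa-G}$. By Lemma 2.1 the second has probability at most $e^{-G}$.

Since $\gamma\le1$, $G\ge0$ and $\kappa/m=k/\alpha$,
$$N\le\big(1+2(R/\delta)^\gamma\big)^\kappa\le\Big(1+\frac{18\eta LR^\gamma}{b\kappa}\Big)^\kappa e^{Gk/\alpha}.$$
Multiplying by $2e^{\kappa-G}$ gives (2.1), because $18e<49$. Applying (2.1) to the shells $h_i\le\|u\|\le h_{i+1}$ gives (2.2). ∎

**Proof of Corollary 2.1** The right side of (2.4) exceeds 1 unless $h^2\ge\max(\tau,2\kappa/b)$, so we assume this. Take $h_i^2=h^2+i\kappa/b$. Then $h_{i+1}^2\le h^2e^{(i+1)/2}$, and (2.2) is at most
$$2\Big(\frac{52Kh^2}{b\kappa}\Big)^\kappa e^{-b(h^2-\tau)}\sum_{i\ge0}e^{\kappa(1-i)/2}.$$
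This gives (2.4), since $\kappa\ge1$. Using $bh^2/(2\kappa)\le e^{bh^2/(2\kappa)}$, we can bound (2.4) by $(880K/b^2)^\kappa e^{b\tau-bh^2/2}$, which gives (2.5). ∎

**Proof of Theorem 2.2** Let $U$ be the ball of radius $\bar h=(h^2+\kappa)^{1/2}$. Put $q=\frac12e^{-\bar h^2}$ and define $\delta$ by
$$2\kappa(2q/b)^{1/m}\delta^{-\gamma}=Kh^{2-\gamma}/8.\tag{2.8}$$
Let $\xi_1,\dots,\xi_N$ be a maximal $2\delta$-separated subset of the shell $h\le\|u\|\le\bar h$. Comparing volumes,
$$N\ge\frac{\bar h^k-h^k}{(2\delta)^k}\ge\frac\kappa{3h^2}\Big(\frac h{2\delta}\Big)^k.\tag{2.9}$$
Again by volume, the $i$-th nearest of these points to any $u$ satisfies $(1+\|u-\xi\|/\delta)^k\ge i$. Hence, for $a>k$,
$$\sum_j(1+\|u-\xi_j\|/\delta)^{-a}\le\sum_{i\ge1}i^{-a/k}\le\frac a{a-k}.\tag{2.10}$$

*The model.* For a small $\varepsilon>0$ define
$$F_j(u)=\varepsilon-2k\ln(1+\|u-\xi_j\|/\delta),\qquad Y_0(u)=-\|u\|^2,\qquad Y_j=\max(Y_0,F_j).$$
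The outcomes are $0,1,\dots,N$ and $*$. Under the true parameter, each $j\ge1$ has probability $\min(q,1/(2N))$ and outcome $0$ has the remaining probability. Under the parameter $u$, outcome $j\ge0$ has probability $P(j)e^{Y_j(u)/\eta}$ and $*$ takes the rest.

This is legitimate for small $\varepsilon$. Indeed, on $\|u\|\le h/2$ all $Y_j$ are nonpositive, and $Y_j(0)=0$. Elsewhere the assigned mass is at most $\frac12e^{-h^2/(4\eta)}+\frac12e^{\varepsilon/\eta}\le1$. On outcome $j$ we have $\eta Z=Y_j$. For $j\ge1$ its unique maximizer is $\xi_j$.

*Condition C2.* By (2.10) with $a=2k$, and taking $e^\varepsilon\pi^2/6\le2$,
$$Ee^{\eta Z(u)}\le e^{-\|u\|^2}+2q\le2e^{-\|u\|^2}.$$

*Condition C1.* Let $R\ge\sqrt\kappa$ and $\|u\|,\|v\|\le R$, and put $d=\|u-v\|$. First,
$$|Y_0(u)-Y_0(v)|\le\min(R^2,2Rd)\le2R^{2-\gamma}d^\gamma.$$
Next let $s_j=\min(\|u-\xi_j\|,\|v-\xi_j\|)$. Since $\ln(1+x)\le x^\gamma/\gamma$,
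$$|F_j(u)-F_j(v)|\le2\kappa\,d^\gamma(\delta+s_j)^{-\gamma}.$$
If $R\le h/2$, then $s_j\ge R$, and this is at most $2R^{2-\gamma}d^\gamma$. If $R>h/2$, then (2.10) with $a=\alpha$, applied at $u$ and at $v$, and (2.8) give
$$\Big(q\sum_j|F_j(u)-F_j(v)|^m\Big)^{1/m}\le2\kappa(2q/b)^{1/m}\delta^{-\gamma}d^\gamma\le\tfrac K2R^{2-\gamma}d^\gamma.$$
The increment of $Y_j$ is at most the sum of those of $Y_0$ and $F_j$. As $K\ge4$, (2.3) holds in both cases.

*The probability.* We have $P\{\|\hat u\|\ge h\}=\min(Nq,1/2)$. By (2.8),
$$(h/\delta)^k=\Big(\frac{Kh^2}{16\kappa}\Big)^\kappa\Big(\frac b{2q}\Big)^{k/\alpha}.$$
So (2.9) gives
$$Nq\ge\frac{b\kappa}{6h^2}\Big(\frac{Kh^2}{32\kappa}\Big)^\kappa(2q)^b.$$
Since $(2q)^b\ge e^{-\kappa-bh^2}$ and $32e<87$, (2.6) follows.

For the last assertion take $h^2=y\kappa/b$ with $y=\frac14\ln(K/b)\ge1$. The second term in (2.6) is then at least $\frac{b^2}6\big((K/b)^{3/4}/87\big)^\kappa$. This exceeds 1 when $\kappa\ge3$ and $K\ge1000$. ∎

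The next lemma replaces Lemma 2.1 for differences of higher order. It uses the inequality of Rogers & Shephard (1957): a convex body $V$ of dimension $d$ satisfies $\operatorname{vol}(V-V)\le4^d\operatorname{vol}V$.

**Lemma 2.2** *Assume D1. Let $V\subset U$ be compact and convex, of diameter at most $\delta$, and suppose that $E|\zeta|^p\le e^{-G}$ on $V$. Then*
$$P\Big\{\sup_V|\zeta|\ge1\Big\}\le2r\,4^k8^{rp}e^{-G}+\big(2^{11r}(\Lambda\delta)^\gamma/b\big)^m.$$

**Proof** Volumes and averages are taken in the affine hull of $V$.

*An extrapolation formula.* Let $d_l=\binom{r-1+l}l$ be the Taylor coefficients of $(1-z)^{-r}$. There are numbers $c_i$ such that
$$(1-z)^r\sum_{l=0}^{r-1}d_lz^l=1-\sum_{i=r}^{2r-1}c_iz^i.$$
They satisfy $\sum c_i=1$, $\sum d_l\le4^r/2$ and $\sum|c_i|\le8^r/2$. Put $T_a\zeta(x)=\sum c_i\zeta(x+ia)$. Replacing $z$ by the shift through $a$, and using $T_a-T_{a'}=T_a(1-T_{a'})-T_{a'}(1-T_a)$, we obtain
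$$|(T_a-T_{a'})\zeta(x)|\le\sum_{i,l}|c_i|d_l\Big(|\Delta^r_{a'}\zeta(x+ia+la')|+|\Delta_a^r\zeta(x+ia'+la)|\Big).\tag{2.11}$$

*Random steps.* Fix a path of $\zeta$ and a point $x\in V$. Let $v_0,v_1,\dots$ be auxiliary independent uniform points of $V$, with expectation $E'$. Put
$$\lambda=2^{-1/\gamma},\qquad a_j=\lambda^j(v_j-x)/(4r).$$
By convexity, all points occurring in (2.11) with $\{a,a'\}=\{a_j,a_{j+1}\}$ belong to $V$. By continuity, $T_{a_j}\zeta(x)\to\zeta(x)$.

Let $W_j=\lambda^j(V-V)/(4r)$. Let $\Xi_j^m$ be the average of $|\Delta_w^r\zeta(y)|^m1\{y+rw\in V\}$ over $(y,w)\in V\times W_j$. This does not depend on $x$, and D1 gives
$$\|\Xi_j\|_m\le(\Lambda\delta/4)^\gamma2^{-j}.$$

Consider the pair $(y,w)=(x+ia+la',a')$, where $(a,a')$ is $(a_j,a_{j+1})$ or $(a_{j+1},a_j)$. By the Rogers–Shephard inequality, $w$ has density at most $(4/\lambda)^k$ relative to the uniform law on $W_j$. Given $w$, the point $y$ is uniform on a homothetic copy of $V$ with ratio at least $\lambda^{j+1}/4$, because $i\ge r$. So the pair has density at most $(16\lambda^{-j-2})^k$ relative to the uniform law on $V\times W_j$.

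Since $k/m<\gamma$ and $\lambda^{-k/m}=2^{1-b}$, Jensen's inequality yields
$$E'|\Delta_w^r\zeta(y)|\le4\cdot16^\gamma2^{j(1-b)}\Xi_j.$$
Summing (2.11) over $j$, we get for every $x\in V$
$$E'|\zeta(x)-T_{a_0}\zeta(x)|\le\Xi:=2\cdot32^r16^\gamma\sum_{j\ge0}2^{j(1-b)}\Xi_j.$$
As $\gamma\le r$ and $1-2^{-b}\ge b/2$, we have $\|\Xi\|_m\le4\cdot128^r(\Lambda\delta)^\gamma/b$. Hence $P\{\Xi\ge1/4\}$ is at most the second term in the lemma.

*The remaining event.* Suppose that $\Xi<1/4$ and $|\zeta(x)|\ge1$ for some $x\in V$. With auxiliary probability at least $1/2$ we have $|T_{a_0}\zeta(x)|\ge1/2$, and so $\max_i|\zeta(x+ia_0)|\ge8^{-r}$. Each of these $r$ points has density at most $4^k$ relative to the uniform law on $V$. Therefore the average of $|\zeta|^p$ over $V$ is at least $(2r4^k8^{rp})^{-1}$. Markov's inequality gives the first term. ∎

**Proof of Theorem 2.3** Define $\delta_0$ by $2^{11r}(\Lambda\delta_0)^\gamma/b=e^{-G/m}$, and put $\delta=\min(\rho,\delta_0)$. Cover $A$ by at most $(1+4R/\delta)^k$ closed balls of radius $\delta/2$ centered in $A$. Their intersections with $U$ are convex, and D2 holds on them. By Lemma 2.2 each contributes at most $3r4^k8^{rp}e^{-G}$. Finally,
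$$1+\frac{4R}\delta\le4\Big[1+\frac R\rho+\Big(\frac{2^{11r}}b\Big)^{1/\gamma}\Lambda R\Big]e^{G/\alpha}.\qquad∎$$

**Proof of Theorem 2.4** Fix a smooth function $\chi$ with $\chi(0)=1$, $0\le\chi<1$ elsewhere, and $\chi(u)=0$ for $\|u\|\ge1$. Put $\delta=e^{-G/\alpha}$, and choose $N\ge(2\delta)^{-k}$ points $\xi_j\in A$ that are $2\delta$-separated.

Give each outcome $j=1,\dots,N$ the probability $q=\min(2^{-m}e^{-G},1/(2N))$, and outcome $0$ the rest. On these outcomes set
$$\zeta_0(u)=\chi(u),\qquad\zeta_j(u)=\chi(u)+2\chi((u-\xi_j)/\delta).$$
The $N+1$ bumps are nonzero on disjoint sets. Hence $\zeta(0)=1$, $E\zeta(u)^m\le1$, and D2 holds. Let outcome $j$ have probability $P(j)\zeta_j(u)^m$ under $u$, the remaining mass going to an extra outcome. On outcome $j\ge1$ we have $\hat u=\xi_j$, so $P\{\hat u\in A\}=Nq$, as required.

A difference of order $r$ meets at most $r+1$ of the small bumps. Thus, with $c$ depending only on $\chi,r,m$,
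$$E|\Delta^r_w\zeta(u)|^m\le c\min(1,\|w\|)^{rm}+cq\min(1,\|w\|/\delta)^{rm}\le2c\|w\|^\alpha.$$
This is D1. ∎

**Proof of Corollary 2.2** Here $b=1-k/(2r)\ge1/(2r)$, so $b^{-1/r}\le2$. As before we may assume $h^2\ge2k/b$, and we put $h_i^2=h^2+ik/b$.

Apply Theorem 2.3 to $\zeta=\psi_u/|\psi_0|$ on $U\cap\{\|u\|\le h_{i+1}\}$, with $A$ the part where $\|u\|\ge h_i$. Take
$$m=2,\quad\alpha=2r,\quad p=1,\quad\Lambda=Kh_{i+1}/r,\quad\rho=k/h_i,\quad G=h_i^2-2k.$$
The resulting bound is at most $(CKh_{i+1}^2/k)^ke^{-bh_i^2}$. Sum as in the proof of Corollary 2.1. ∎

**Proof of Remark 2.1** The affinity of the product densities is at most $e^{-\|u\|^2}$. For a unit direction $w$ along a segment of $S_k$, put $a_j=\partial_w^j\varphi_t/j!$ and $a(z)=\sum_{j\le r}a_jz^j$. Since $\|\varphi_t\|_{L^2}=1$ for all $t$, the vectors $a_0$ and $a_1$ are orthogonal. Hence $\|a(z)\|_{L^2}^2\le1+8\Gamma^2|z|^2$ for complex $z$ with $\Gamma|z|\le1/2$.

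The $r$-th Taylor coefficient of $\varphi_t^{\otimes n}$ in the direction $w$ equals that of $a(z)^{\otimes n}$. Cauchy's estimate on the circle $\Gamma|z|=\frac12\sqrt{r/n}$ bounds its norm by $(2e\Gamma\sqrt{n/r})^r$. After rescaling by $n^{-1/2}$, the $r$-th derivative has norm at most $(2e\Gamma\sqrt r)^r$. An $r$-th difference is an average of $r$-th derivatives, and $r\le k\le R^2$, so the claim follows. ∎

## III. Drift function estimation in linear SDE

We observe $n$ independent copies $x^1,\dots,x^n$ of
$$dx_t=\theta_tx_t\,dt+dW_t,\qquad0\le t\le1.$$
Here $\theta\in L^2[0,1]$, and $x_0$ is a centered Gaussian variable with positive variance, independent of $W$. Put $\sigma_t^2=Ex_t^2$ and $\|f\|_\theta^2=\int f^2\sigma^2dt$. This norm is equivalent to that of $L^2[0,1]$.

**Theorem 3.1** *Let $S_k$ be a compact convex subset of a $k$-dimensional subspace of $L^2[0,1]$, and let $\theta_k\in S_k$. If $C(k/n+\|\theta-\theta_k\|_\theta^2)\le\varepsilon^2\le1$, then*
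$$P\{\|\hat\theta-\theta_k\|_\theta\ge\varepsilon\}\le e^{-n\varepsilon^2/200}.$$

**Comparison of results:** Suppose that $\|\theta-\theta_k\|_\theta=O(k^{-s})$ for some $s>0$, and take $k$ of order $n^{1/(2s+1)}$. The Borel–Cantelli lemma gives an error $O(n^{-s/(2s+1)})$ almost surely. For smoothness $s$, Theorem 3.3 of KS requires $s>1/2$ and gives $n^{-\beta}$ with $\beta<(s-\frac12)/(2s+1)$.

The rate $n^{-s/(2s+1)}$ is the usual one for projection estimators; see Comte & Genon-Catalot (2024) for models of this type. The example shows that the general inequality now reaches it.

**Proof of Theorem 3.1** Put $f=\theta_k-\theta$ and
$$V_t=\sum_i(x_t^i)^2,\qquad Q(w)=\int w^2V\,dt,\qquad M(w)=\sum_i\int wx^i\,dW^i.$$
For $w\in S_k-\theta_k$, Girsanov's formula gives
$$Z(w)=M(w)-\tfrac12Q(w)-\int wfV\,dt.$$
This is concave and vanishes at $0$. So it suffices to bound $P\{\sup_AZ\ge0\}$, where $A=\{w\in S_k-\theta_k:\|w\|_\theta=\varepsilon\}$.

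Take $m=\alpha=2k$, so that $m\le2n$. Each $V_t/\sigma_t^2$ has the $\chi_n^2$ law, whose $L^m$ norm is at most $n+2m\le5n$. Hence $\|Q(w)\|_m\le5n\|w\|_\theta^2$. A continuous martingale satisfies $\|M\|_m\le C\sqrt m\,\|\langle M\rangle^{1/2}\|_m$ (Carlen & Krée (1991)). Together with the Cauchy–Schwarz inequality, this gives C1 with
$$L(\varepsilon)\le C(\sqrt{kn}+n\varepsilon)\le Cn\varepsilon.$$

Next, $Ee^{M(w)/2-Q(w)/8}\le1$, and $-w^2/8-wf/2\le-w^2/16+f^2$. Two applications of the Cauchy–Schwarz inequality give
$$Ee^{Z(w)/4}\le\big(Ee^{-Q(w)/8}\big)^{1/4}\big(Ee^{2Q(f)}\big)^{1/4}.$$
By Jensen's inequality in $t$, $Ee^{aQ(w)}\le(1-2a\|w\|_\theta^2)^{-n/2}$ whenever the base is positive. So on $A$,
$$Ee^{Z(w)/4}\le\exp(-n\varepsilon^2/40+n\|f\|_\theta^2)\le e^{-n\varepsilon^2/80}.$$
Now (2.1) gives the bound $2(Cn\varepsilon^2/k)^ke^{-n\varepsilon^2/160}$. This is at most $e^{-n\varepsilon^2/200}$ when $n\varepsilon^2/k$ exceeds an absolute constant. ∎

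## IV. Intensity estimation of Poisson process

We observe $n$ independent Poisson processes on $[0,1]$ with an integrable intensity $\theta\ge0$. If $T_i$ are the pooled points, then
$$l_n(\lambda)=\sum_i\ln\lambda(T_i)-n\int\lambda.$$
Put
$$H^2(\lambda,\mu)=\int(\sqrt\lambda-\sqrt\mu)^2,\qquad D(\theta,\lambda)=\int\Big(\theta\ln\frac\theta\lambda-\theta+\lambda\Big).$$
If a member of the sieve vanishes on a set to which $\theta$ gives positive mass, then $l_n$ equals $-\infty$ there with positive probability, and C1 fails. Theorem 2.3 still applies, with $m=1$.

**Theorem 4.1** *Let $S_k$ be any compact convex set of nonnegative functions in a $k$-dimensional subspace of $L^1[0,1]$. For $\lambda_0\in S_k$ and $x\ge0$, with probability at least $1-e^{-x}$,*
$$nH^2(\hat\theta,\theta)\le\max\big\{C(k+x),\ 160\,[l_n(\theta)-l_n(\lambda_0)]\big\}.$$
*Consequently*
$$EH^2(\hat\theta,\theta)\le160\inf_{\lambda\in S_k}D(\theta,\lambda)+Ck/n.$$

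**Comparison of results:** KS assume that $\theta$ is bounded above and away from zero, and they confine the sieve between $k^{-q}$ and $k^q$. No such bounds are needed here, and there is no logarithmic factor.

For example, let $\theta$ be positive, periodic and Hölder of order $s>0$. Take for $S_k$ the nonnegative trigonometric polynomials bounded by a fixed constant $B\ge2\sup\theta$, with $k$ of order $n^{1/(2s+1)}$. Jackson's theorem gives $\inf D=O(k^{-2s})$, and $\|\hat\theta-\theta\|_{L^2}^2\le4BH^2$. So the mean squared $L^2$ error is $O(n^{-2s/(2s+1)})$. Theorem 4.3 of KS requires $s>1$ and gives an almost sure error $o(n^{-\beta})$ for $\beta<(s-1)/(2s+2)$.

For densities, Baraud & Birgé (2018) treat the likelihood estimator on convex models. Their bias term is the Hellinger distance, which is smaller than $D$, but their bound for finite dimensional models carries a logarithm. Compton et al. (2026) remove the logarithm for mixtures, using an estimator based on tests. We borrow from them the use of the convexity of Hellinger balls in a volume argument.

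**Proof of Theorem 4.1** Fix $h^2\ge k$ and put
$$U=\{\lambda\in S_k:nH^2(\lambda,\theta)\le4h^2\},\qquad A=\{\lambda\in U:nH^2(\lambda,\theta)\ge h^2\}.$$
The set $U$ is compact and convex. Use the norm whose unit ball is $U-U$, so that $U$ lies in a ball of radius 1. With $y=h^2/40$, let
$$\zeta(\lambda)=\exp\Big(y-n\int(\lambda-\theta)\Big)\prod_i\frac{\lambda(T_i)}{\theta(T_i)}.$$
This is an entire function on the complex span of $S_k$. The exponential formula for Poisson processes gives
$$E|\zeta(\lambda)|\le\exp\Big(y+n\int(|\lambda|-\operatorname{Re}\lambda)\Big),\tag{4.1}$$
and, for $\lambda\ge0$,
$$E\zeta(\lambda)^{1/2}=\exp\big(y/2-nH^2(\lambda,\theta)/2\big).\tag{4.2}$$

Let $\lambda,\mu,\mu'\in U$, and put
$$w=\mu-\mu',\qquad\omega=\min\Big(2|w|,\frac{w^2}{2\lambda}\Big),\qquad\sigma=\max\big(|\sqrt\mu-\sqrt\lambda|,|\sqrt{\mu'}-\sqrt\lambda|\big),$$
with $\omega=2|w|$ where $\lambda=0$. Then $|w|\le2\sigma(2\sqrt\lambda+\sigma)$. Considering separately $\sigma\le\sqrt\lambda$ and $\sigma>\sqrt\lambda$, we find $\omega\le18\sigma^2$. Since $n\int\sigma^2\le32h^2$,
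$$n\int\omega\le576h^2.\tag{4.3}$$

*Condition D1.* For complex $c$, the quantity $|\lambda+c|-\operatorname{Re}(\lambda+c)$ is at most $2|c|$ and at most $|c|^2/(2\lambda)$. Hence (4.1) and (4.3) give, for $|z|\le1$,
$$E|\zeta(\lambda+zw)|\le\exp(y+576|z|h^2).$$
Put $r=2k$. Cauchy's formula on the circle $|z|=k/(576h^2)$ yields
$$E|\partial_w^r\zeta(\lambda)|\le r!\,\Lambda^r,\qquad\Lambda=576\,e^{(y+k)/(2k)}h^2/k.$$
So D1 holds with $m=1$ and $\alpha=2k$.

*Condition D2.* Let $\rho=1/5000$, $\lambda\in A$ and $\lambda'=\lambda+\rho w\in U$. Then
$$(\sqrt{\lambda'}-\sqrt\lambda)^2\le\min(\rho|w|,\rho^2w^2/\lambda)\le2\rho\omega.$$
By (4.3), $nH^2(\lambda',\lambda)\le h^2/4$, and so $nH^2(\lambda',\theta)\ge h^2/4$. By (4.2), D2 holds with $p=1/2$ and $G=h^2/8-y/2$.

Theorem 2.3, with $b=1/2$, now gives
$$P\Big\{\sup_A\,[l_n(\lambda)-l_n(\theta)]\ge-h^2/40\Big\}\le(Ch^2/k)^ke^{y/2-G/2}\le C^ke^{-h^2/25}.$$
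Apply this with $h^2=4^jh_0^2$, $j\ge0$, where $h_0^2$ is a large enough multiple of $k+x$. With probability at least $1-e^{-x}$, every $\lambda\in S_k$ with $nH^2(\lambda,\theta)\ge h_0^2$ then satisfies
$$l_n(\lambda)-l_n(\theta)<-nH^2(\lambda,\theta)/160.$$
Since $l_n(\hat\theta)\ge l_n(\lambda_0)$, the first assertion follows.

Finally, $E[l_n(\theta)-l_n(\lambda_0)]_+\le nD(\theta,\lambda_0)+1$, because $Ee^{l_n(\lambda_0)-l_n(\theta)}\le1$. Integrating the first assertion over $x$ gives the second. ∎

## Bibliography

Baraud, Y. and Birgé, L., (2018), *Rho-estimators revisited: general theory and applications*, Ann. Statist., 46, 3767–3804.

Birgé, L. and Massart, P., (1998), *Minimum contrast estimators on sieves: exponential bounds and rates of convergence*, Bernoulli, 4, 329–375.

Carlen, E. and Krée, P., (1991), *$L^p$ estimates on iterated stochastic integrals*, Ann. Probab., 19, 354–368.

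Compton, S., Lugosi, G., Mourtada, J., Qian, J. and Zhivotovskiy, N., (2026), *Ratio covers of convex sets and optimal mixture density estimation*, arXiv:2602.16142.

Comte, F. and Genon-Catalot, V., (2024), *Nonparametric estimation for i.i.d. stochastic differential equations with space-time dependent coefficients*, SIAM/ASA J. Uncertain. Quantif., 12.

Dirksen, S., (2015), *Tail bounds via generic chaining*, Electron. J. Probab., 20, No. 53.

Geman, S. and Hwang, C.R., (1982), *Nonparametric maximum likelihood estimation by the method of sieves*, Ann. Statist., 10, 401–414.

Golubev, Y. and Spokoiny, V., (2009), *Exponential bounds for minimum contrast estimators*, Electron. J. Statist., 3, 712–746.

Grenander, U., (1981), *Abstract inference*, Wiley, New York.

Ibragimov, I.A., (1973), *Properties of sample functions for stochastic processes and embedding theorems*, Theory Probab. Appl., 18.

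Ibragimov, I.A. and Has'minskii, R.Z., (1981), *Statistical estimation: asymptotic theory*, Springer, New York.

Ivanov, A.V. and Orlovskyi, I.V., (2018), *Large deviations of regression parameter estimator in continuous-time models with sub-Gaussian noise*, arXiv:1806.03842.

Johnen, H. and Scherer, K., (1977), *On the equivalence of the K-functional and moduli of continuity and some applications*, Lecture Notes in Math. 571, Springer, 119–140.

Kallianpur, G. and Selukar, R.S., (1989), *Estimation of Hilbert space valued parameters by the method of sieves*, Technical Report 278, Center for Stochastic Processes, University of North Carolina.

Pisier, G., (1983), *Some applications of the metric entropy condition to harmonic analysis*, Lecture Notes in Math. 995, Springer, 123–154.

Rogers, C.A. and Shephard, G.C., (1957), *The difference body of a convex body*, Arch. Math., 8, 220–233.

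Sieders, A. and Dzhaparidze, K., (1987), *A large deviation result for parameter estimators and its application to nonlinear regression analysis*, Ann. Statist., 15, 1031–1049.

Spokoiny, V., (2012), *Parametric estimation. Finite sample theory*, Ann. Statist., 40, 2877–2909.

Wong, W.H. and Shen, X., (1995), *Probability inequalities for likelihood ratios and convergence rates of sieve MLEs*, Ann. Statist., 23, 339–362.

Yoshida, N., (2011), *Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations*, Ann. Inst. Statist. Math., 63, 431–479.
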